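# From Neighbors to Hubs: The Ceiling That Paired Data Place on Representation Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2026) order alignment criteria in a lattice whose lower branches compare neighbor sets and spanning trees. We ask how much *any* two models can agree on these branches when they receive noisy views of the same samples. The answer is governed by hubs, the inputs that occur in many neighbor lists. Let the views be Gaussian or binary with correlation $\rho$, and let $\kappa$ bound the normalized second moment of the in-degree. Up to a logarithmic factor, the largest overlap of $k$ nearest neighbors among $m$ samples is
$$(k/m)^{\gamma_2}\,\kappa^{\gamma_2-\gamma_1},\qquad \gamma_1=\frac{1-\rho}{1+\rho},\qquad \gamma_2=\frac{1-\rho^2}{1+\rho^2}.$$
Spanning-tree overlap obeys the same law with $k=1$. Every exponent between $\gamma_1$ and $\gamma_2$ is reached by encoders whose centered kernel alignment is arbitrarily close to its own ceiling $\rho^2$. The upper bound covers every procedure that builds a sparse graph from the whole evaluation set, under any reversible noise with a log-Sobolev inequality. It rests on a sharp refinement of hypercontractivity, in which mutual information contracts at twice the rate of the marginal entropies.

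## 1 Introduction

The evidence for convergence across modalities consists largely of shared edges. Huh et al. (2024) count shared nearest neighbors with the mutual $k$-nearest-neighbor overlap (mKNN), and Gröger et al. (2026b) find that its growth with model size survives calibration. Koepke et al. (2026) observe that mKNN at a fixed $k$ collapses on large evaluation sets. You et al. (2026) count shared edges of minimum spanning trees (MSTs) as a global alternative.

Shi et al. (2026) place neighbor sets and trees on two incomparable branches of one lattice, below centered kernel alignment (CKA). They call a criterion *obstructed* if no intervention in a given family makes agreement under it reliable. Their learning theory treats the training procedure, the objective, the sample size, and the model class. The remaining ingredient, the data, suggests a different question: *if all four may be chosen freely, how high can each branch go, and what must the models look like to get there?*

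An edge is a rare event involving two samples. A model can make this event depend on one endpoint, by declaring a few inputs to be everyone's neighbors. The noise between the modalities then acts once, with correlation $\rho$. A model without such hubs has to use a relation between the endpoints, on which the noise acts twice, with correlation $\rho^2$. We prove that no encoder and no graph construction does essentially better than a mixture of these two options.

> **Hub Law.** *On Gaussian or binary views, if the second moment of the degrees may grow as $m^\sigma$ with $0\le\sigma\le1$, then the best neighbor overlap at a fixed $k$ and the best spanning-tree overlap both decay with the exponent $(1-\sigma)\gamma_2+\sigma\gamma_1$.*

Our results are as follows.

1. One bound covers neighbor sets, spanning trees, and all other sparse graphs, at every finite $k$ and $m$ (Theorem 1). The collapse of neighbor overlap therefore cannot be trained away, and trees do not escape it.
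2. Explicit encoders attain the bound up to a logarithm at every level of hubness, all with nearly optimal CKA (Theorem 2).
3. On Gaussian views we find the leading constants at both ends of the law. The lower end applies as soon as *one* of the two models is free of hubs (Theorem 3).
4. Hypercontractivity improves itself on a product space. Functions with constant marginals need half of the classical time, and a sharp correction covers all other functions (Theorem 4).

The exponent $\gamma_1$ is the classical exponent of small-set expansion. To our knowledge, the dependence on hubs and Theorem 4 are new. Appendix A discusses earlier work, and Appendices B and C contain the proofs.

## 2 Noisy Views, Graph Rules, and Hub Factors

**Setting and Notation.** Throughout, $m\ge3$, $1\le k\le m-2$, and $\alpha=k/(m-1)$. Model $a\in\{A,B\}$ embeds its $m$ inputs and obtains neighbor sets $\mathcal N^a_k(i)$ and an MST $\mathcal T_a$. The two scores are
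$$s_N=\frac1{mk}\sum_i|\mathcal N^A_k(i)\cap\mathcal N^B_k(i)|,\qquad s_{\mathcal T}=\frac{|\mathcal T_A\cap\mathcal T_B|}{m-1}.$$
The models may have been trained in any way, including jointly, on data independent of the evaluation samples. We condition on the outcome of training. Each model breaks ties with its own independent uniform labels on the inputs, since breaking ties by index would give two constant encoders a perfect score.

### 2.1 Noisy Views

Let $(P_t)_{t\ge0}$ be a strongly continuous semigroup of symmetric Markov kernels on a standard Borel probability space $(\Omega,\pi)$. We assume that it is hypercontractive:
$$\langle f,P_tf\rangle\le\|f\|_{1+e^{-t}}^2\qquad\text{for all }t\ge0\text{ and }f\in L^2(\pi).\tag{H}$$
This holds whenever its Dirichlet form satisfies the log-Sobolev inequality $\operatorname{Ent}(f^2)\le2\mathcal E(f,f)$ (Gross, 1975).

**Definition 1 (Noisy Views).** Fix $T>0$ and put $\rho=e^{-T}$. The latent pairs $(X_i,Y_i)$ are independent, with $X_i\sim\pi$ and $Y_i\sim P_T(X_i,\cdot)$. The $i$th input of model A is a fixed measurable function of $X_i$ and private noise, and that of model B is a fixed measurable function of $Y_i$ and private noise. The private noise is independent of the latents, independent across models, and i.i.d. across samples.

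Equivalently, $X_i$ and $Y_i$ arise from one underlying state by two independent runs of the noise for time $T/2$. The main examples have independent coordinate pairs of correlation $\rho$. These are standard normal for *Gaussian views* (Nelson, 1973) and uniform signs for *binary views* (Bonami, 1970). Our upper bounds also cover unequal correlations of at most $\rho$, because the extra noise can be counted as private.

We write
$$\gamma_1=\tanh(T/2)=\frac{1-\rho}{1+\rho},\qquad\gamma_2=\tanh T=\frac{1-\rho^2}{1+\rho^2},\qquad\beta=\gamma_2-\gamma_1.$$
Since $\gamma_1<\gamma_2<2\gamma_1$, we have $0<2\beta<\gamma_2<1$.

### 2.2 Graph Rules and Their Hubs

Whether an edge belongs to an MST depends on the whole sample. The same is true of neighbor sets after whitening or any other preprocessing fitted on the evaluation set. We therefore allow arbitrary dependence.

**Definition 2 (Graph Rule and Hub Factor).** A *graph rule of degree $k$* maps the $m$ labeled inputs of one model to a loopless directed graph $G$ with all out-degrees at most $k$, and commutes with permutations of the samples. Its *hub factor* is
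$$\kappa=\mathbb E\big[\deg^{\rm in}_G(1)^2\big]/k^2.$$
The hub factor of a spanning tree is $\kappa^{\mathcal T}=\mathbb E[\deg_{\mathcal T}(1)^2]$.

For neighbor sets, $1\le\kappa\le1/\alpha$. The value one means that every input occurs in exactly $k$ lists. A value of order $1/\alpha$ arises when all lists contain the same inputs. For trees, $\kappa^{\mathcal T}\le2(m-1)$. Both factors can be estimated from one model alone.

## 3 What Determines the Ceiling of a Criterion

We begin above the two branches. For unit-norm features with covariance and cross-covariance operators $\Sigma_{ab}$, population CKA is $\|\Sigma_{AB}\|_F^2/(\|\Sigma_{AA}\|_F\|\Sigma_{BB}\|_F)$. A standard maximal-correlation argument bounds it.

**Proposition 1 (Ceiling of CKA).** *On noisy views, population CKA is at most $\rho^2$.*

This ceiling involves neither the evaluation size nor the hubs. The ceilings of the two lower branches involve both.

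### 3.1 Hubs Set the Ceiling of Both Branches

**Theorem 1 (Hub Law, Upper Bound).** *Consider any noisy views.*

*(1) Graph rules of degree $k$ with hub factors $\kappa_A$ and $\kappa_B$ satisfy*
$$\frac{\mathbb E|G_A\cap G_B|}{mk}\le5\,\alpha^{\gamma_2}(\kappa_A\kappa_B)^{\beta/2}.$$
*In particular, this bounds $\mathbb Es_N$.*

*(2) The spanning trees satisfy*
$$\mathbb Es_{\mathcal T}\le15\,(m-1)^{-\gamma_2}(\kappa_A^{\mathcal T}\kappa_B^{\mathcal T})^{\beta/2}.$$

The largest possible hub factors give $\mathbb Es_N\le5\alpha^{\gamma_1}$ and $\mathbb Es_{\mathcal T}\le30(m-1)^{-\gamma_1}$ for all models. A maximum over $L$ layer pairs costs at most a factor $L$. Fix $k$, $L$, and a positive required overlap. By Markov's inequality, the probability of meeting the resulting criterion tends to zero with $m$, uniformly over all models. In the terminology of Shi et al. (2026), both branches are then obstructed over every family of interventions that leaves the paired data unchanged.

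Shi et al. (2026) also split each tree into its nearest-neighbor forest and the bridges between the components of this forest. They identify the bridges as the carrier of any global information. Part 2 counts all shared edges, so the bridges cannot slow the collapse beyond this bound.

### 3.2 Encoders with the Same CKA Reach Every Exponent

To attain the bound, we split a latent vector into two blocks $(x,z)\in\mathbb R^d\times\mathbb R^d$. For a function $g:\mathbb R\to[0,1]$, both models use the unit-norm encoder
$$h_g(x,z)=\Big(w,\ \sqrt{1-w^2}\,\frac z{\|z\|}\Big),\qquad w=\frac12+\frac{d^{-1/3}}4\,g\Big(d^{-1/2}\sum_{l=1}^dx_l\Big).\tag{1}$$
A constant $g$ ranks inputs by cosine similarity. An indicator $g$ marks a fraction $p$ of the inputs as hubs and ranks these first. The perturbation of $w$ is large enough to decide the rankings and small enough to vanish from CKA.

**Theorem 2 (Hub Law, Lower Bound).** *There are an absolute constant $C$ and a constant $c_\rho>0$ with the following property. Let $p\in[\alpha,1]$, and let $g$ be the indicator of the upper tail of standard normal probability $p$. On Gaussian or binary views, for all sufficiently large $d$, the encoder $h_g$ satisfies*
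$$\kappa\le\frac Cp,\qquad\mathbb Es_N\ge\frac{c_\rho\,\alpha^{\gamma_2}p^{-\beta}}{\log(e/\alpha)}.$$
*For $k=1$, the same bounds hold for $\kappa^{\mathcal T}$ and $\mathbb Es_{\mathcal T}$. The population CKA of the pair tends to $\rho^2$ as $d\to\infty$.*

The choice $p=\max\{m^{-\sigma},\alpha\}$ gives the law stated in the introduction.

**Corollary 1 (Exponents).** *Fix $k$ and $\sigma\in[0,1]$. Over Gaussian or binary views of all dimensions and all encoders with hub factors at most $Cm^\sigma$, the supremum of $\mathbb Es_N$ is*
$$m^{-(1-\sigma)\gamma_2-\sigma\gamma_1+o(1)}.$$
*The same holds for $\mathbb Es_{\mathcal T}$ with the tree hub factors.*

At $\rho=1/2$, for example, the ceiling is about $m^{-3/5}$ without hubs and about $m^{-1/3}$ with unrestricted hubs. Both are reached with CKA close to $1/4$. The random-pairing baseline of mKNN equals $\alpha$ for all these encoders, so subtracting it leaves the gap between them intact.

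Hubs cannot raise the ceiling of every criterion. Keep an edge only when each endpoint is among the $k$ nearest neighbors of the other. This defines a graph rule of degree $k$ with in-degrees at most $k$, and hence with $\kappa\le1$. We call the quantity in Theorem 1(1) for this rule the *reciprocal overlap*.

**Corollary 2 (Reciprocal Neighbors).** *For all encoders, whatever their hubs, the expected reciprocal overlap is at most $5\alpha^{\gamma_2}$. On Gaussian or binary views of large dimension, cosine similarity attains this bound up to a factor $O_\rho(\log(e/\alpha))$.*

### 3.3 One Model without Hubs Fixes the Gaussian Ceiling

At the two ends of the law, we can remove the logarithmic gap. Let $\Phi$ be the standard normal distribution function. Let $\Gamma_r(t)$ be the probability that two standard normal variables of correlation $r$ both lie below $\Phi^{-1}(t)$.

**Theorem 3 (Exact Gaussian Ceilings).** *On Gaussian views, the following hold.*

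*(1) All models satisfy $\mathbb Es_N\le\Gamma_\rho(\alpha)/\alpha$.*

*(2) With $v=\min\{\kappa_A,\kappa_B\}-1+\frac1{(1-\rho)k}$, all models satisfy*
$$\mathbb Es_N\le(1+\sqrt v)^2\,\Gamma_{\rho^2}(\alpha)/\alpha.$$

*(3) For large $d$, the encoder $h_\Phi$ has $\mathbb Es_N\ge(1-5k^{-1/3})\Gamma_\rho(\alpha)/\alpha$. The encoder $h_g$ with $g\equiv1$ has $\kappa\le1+3/k$ and $\mathbb Es_N\ge(1-5k^{-1/3})\Gamma_{\rho^2}(\alpha)/\alpha$.*

Thus, as $k\to\infty$ and uniformly in $m$, plain cosine similarity is asymptotically optimal among all pairs in which at least one hub factor tends to one. An encoder can beat it by an unbounded factor only if both models have unbounded hub factors.

## 4 What Determines the Two Exponents

Hypercontractivity bounds the stability of an event by a function of its probability, so it cannot distinguish a regular graph from a star. We need an inequality that also sees the degrees.

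For a bounded function $F\ge0$ on $\Omega^2$ with mean $\mu>0$, define
$$r(x)=\int F(x,z)\,\pi(dz),\qquad c(z)=\int F(x,z)\,\pi(dx),\qquad\kappa_r=\frac{\int r^2\,d\pi}{\mu^2},\qquad\kappa_c=\frac{\int c^2\,d\pi}{\mu^2}.$$

**Theorem 4 (Hypercontractivity with Marginals).** *Under (H), the function $f=F^{1/(1+\rho^2)}$ satisfies*
$$\langle f,(P_T\otimes P_T)f\rangle\le\mu^{1+\gamma_2}(\kappa_r\kappa_c)^\beta.$$

If $r$ and $c$ are constant, the right side equals $\|f\|_{1+\rho^2}^2$. The classical inequality provides this norm only at time $2T$.

Both exponents are optimal on Gaussian space. As $d\to\infty$, the indicator of $\langle x,z\rangle>t\sqrt d$ has $\kappa_r,\kappa_c\to1$ and stability tending to $\Gamma_{\rho^2}(\mu)$, which is $\mu^{1+\gamma_2+o(1)}$ for small $\mu$. The indicator of a half-space in one variable has $\kappa_r\kappa_c=1/\mu$ and stability $\mu^{1+\gamma_1+o(1)}$.

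The proof follows the noise process conditioned to carry the edge at both of its ends. We split the entropy of the pair of samples into their mutual information and their marginal entropies. The log-Sobolev inequality can be applied in each variable given the other, so it counts the mutual information twice and each marginal once. The two parts therefore receive the weights $\tanh2s$ and $\tanh s$, which end at $\gamma_2$ and $\gamma_1$.

A graph rule also depends on the other $m-2$ samples, which the two models could use to coordinate. To handle them, we dominate their noise by revealing each sample with probability $\rho$ and averaging over the rest. The unrevealed samples are exchangeable, which converts bounds on degrees into bounds on $r$ and $c$.

## 5 Potential Applications

**Size Trends and Model Selection.** A rise of mKNN or MST overlap along a model family can come from hubs even when CKA stays fixed. Reporting hub factors and the reciprocal overlap would help to identify this case. Theorem 3(2) suggests that the smaller of the two hub factors deserves particular attention.

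**Hub Reduction.** A procedure that equalizes degrees is a graph rule. Once it makes the hub factors bounded, it imposes the exponent $\gamma_2$, however it uses the evaluation set. A drop in overlap after hub reduction therefore need not indicate that the representations have become worse.

## References

- Bez, N., Nakamura, S., and Tsuji, H. (2022). Stability of hypercontractivity, the logarithmic Sobolev inequality, and Talagrand's cost inequality. arXiv:2201.12478.
- Bogdanov, A., and Mossel, E. (2011). On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory* 57.
- Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20.
- Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70.
- Conforti, G., and Ripani, L. (2020). Around the entropic Talagrand inequality. *Bernoulli* 26.
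- Frieze, A. (1985). On the value of a random minimum spanning tree problem. *Discrete Appl. Math.* 10.
- Gröger, F., Damjanović, P., and Brbić, M. (2026a). To align or not to align: Check your COMPASS before you train. arXiv:2610.18638.
- Gröger, F., Wen, S., and Brbić, M. (2026b). Revisiting the Platonic representation hypothesis: An Aristotelian view. *ICML*.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Huh, M., Cheung, B., Wang, T., and Isola, P. (2024). The Platonic representation hypothesis. *ICML*.
- Israeli, O., and Peled, Y. (2023). Noise sensitivity of the minimum spanning tree of the complete graph. arXiv:2306.07357.
- Koepke, A. S., Zverev, D., Ginosar, S., and Efros, A. A. (2026). Back into Plato's cave. arXiv:2604.18572.
- Léonard, C. (2014). A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34.
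- Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.* 171.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Ozaki, K., Shimbo, M., Komachi, M., and Matsumoto, Y. (2011). Using the mutual $k$-nearest neighbor graphs for semi-supervised classification on natural language data. *CoNLL*.
- Polyanskiy, Y., and Samorodnitsky, A. (2016). Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube. arXiv:1606.07491.
- Radovanović, M., Nanopoulos, A., and Ivanović, M. (2010). Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR* 11.
- Shi, D., Han, A., Li, X., Thompson, L., and Hernández-Lobato, J. M. (2026). From Plato to Aristotle: Toward a general theory of representation hypotheses. arXiv:2610.20286.
- Simić, S. (2007). On logarithmic convexity for differences of power means. *J. Inequal. Appl.*
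- Soares, D., Gawade, P., Dittadi, A., and Szczurek, E. (2026). Scalable and interpretable representation alignment with ordinal similarity. arXiv:2606.16379.
- Weng, C., et al. (2026). Alignment under hard negative re-pairing. arXiv:2611.28336.
- Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.
- You, J., Jang, M., Mo, S., and Jung, J.-H. (2026). What converges in the Platonic representation hypothesis? Structure over geometry. arXiv:2609.27252.

## A Related Work

**Limits on Alignment.** The crossing law of Shi et al. (2026) expresses the overlap of two given models through the joint law of their distances. Gröger et al. (2026a, Theorem 4.2) bound the overlap using the total variation distance between the target neighbor distributions of two objectives. Weng et al. (2026) show empirically that much of the overlap survives when captions are replaced by similar ones. These results concern given models or objectives, whereas our ceiling is a supremum over all of them.

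**Hubness.** Radovanović et al. (2010) study skewed in-degrees in high dimension, and Ozaki et al. (2011) use reciprocal neighbors to suppress them. Soares et al. (2026, Appendix K.2) note that one outlier can become a hub under inner-product similarity and sharply lower neighbor overlap. We determine how much shared hubs can raise it.

**Common Randomness and Noise Stability.** Proposition 1 uses the maximal-correlation argument of Witsenhausen (1975). The exponent $\gamma_1$ governs agreement on a random string between two parties with correlated inputs (Bogdanov and Mossel, 2011). Theorem 3(1) is a direct application of the inequality of Borell (1985). Israeli and Peled (2023) study the noise sensitivity of the MST with independent edge weights. In our problem the noise acts on the vertices, and the graph rule is optimized under a degree constraint.

**Refined Hypercontractivity.** Improvements are known for functions of small support (Polyanskiy and Samorodnitsky, 2016) and under convexity assumptions (Bez et al., 2022). Our proof uses the entropic interpolation surveyed by Léonard (2014), whose relation to log-Sobolev inequalities is developed by Conforti and Ripani (2020). Lemma B.2 extends the Stroock–Varopoulos inequality, which is its case $a=b$, using a log-convexity property found in Simić (2007). The ingredient we add is the use of two different weights for the mutual information and the marginal entropies.

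## B Proof of Theorem 4

We work with bounded generators, which avoids any assumption of smoothness. For $0<\eta<1$, put
$$L=(P_\eta-\mathrm{Id})/\eta,\qquad J(dx,dy)=\pi(dx)P_\eta(x,dy)/\eta.$$
The measure $J$ is finite and symmetric. We write $\operatorname{Ent}(q)=\int q\log q-(\int q)\log\int q$.

### B.1 Two Lemmas

**Lemma B.1 (Approximate Log-Sobolev Inequality).** *If $1/R\le f\le R$ on $\Omega$, then*
$$\int(f(y)-f(x))^2\,dJ\ge\operatorname{Ent}(f^2)-C_R\,\eta,$$
*where $C_R$ depends only on $R$.*

*Proof.* The left side equals $2(\|f\|_2^2-\langle f,P_\eta f\rangle)/\eta$. By (H), this is at least $2(\|f\|_2^2-\|f\|_{1+e^{-\eta}}^2)/\eta$. The function $p\mapsto\|f\|_p^2$ has derivative $\operatorname{Ent}(f^2)/2$ at $p=2$, and its first two derivatives on $[1,2]$ are bounded in terms of $R$. Taylor's formula gives the claim. ∎

For a density $q$ on $\Omega^2$ with marginal densities $q_1$ and $q_2$, and for $0\le b\le a<1$, define
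$$\varphi(x,z)=a\log\frac{q(x,z)}{q_1(x)q_2(z)}+b\log\big(q_1(x)q_2(z)\big).\tag{2}$$

**Lemma B.2 (Two-weight Inequality).** *Let $q$ be bounded above and away from zero, and fix $x,y\in\Omega$. Write $q=q(x,z)$, $\tilde q=q(y,z)$, and $\zeta=(\varphi(y,z)-\varphi(x,z))/2$. Then*
$$\int\big(q+\tilde q-2\sqrt{q\tilde q}\cosh\zeta\big)\,\pi(dz)\ge(1-a^2)\int\big(\sqrt{\tilde q}-\sqrt q\big)^2\pi(dz)+(a^2-b^2)\Big(\sqrt{q_1(y)}-\sqrt{q_1(x)}\Big)^2.$$

*Proof.* Let $q^x=q(x,\cdot)/q_1(x)$, and put
$$\lambda=\tfrac12\log\frac{q_1(y)}{q_1(x)},\qquad H_\theta=\int(q^y)^\theta(q^x)^{1-\theta}\,d\pi\le1.$$
Then $\zeta=b\lambda+\frac a2\log(q^y/q^x)$. Set $\theta=(1+a)/2$. After division by $\sqrt{q_1(x)q_1(y)}$, the left side equals
$$2(\cosh\lambda-\cosh b\lambda)+e^{b\lambda}(1-H_\theta)+e^{-b\lambda}(1-H_{1-\theta}).\tag{3}$$
The power series of $\cosh$ gives $\cosh\lambda-\cosh b\lambda\ge(1-b^2)(\cosh\lambda-1)$.

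For the other two terms, Taylor's formula gives, for $t>0$ and $0<\vartheta<1$,
$$\vartheta t+1-\vartheta-t^\vartheta=\vartheta(1-\vartheta)\int_1^t(t-r)\,r^{\vartheta-2}\,dr.$$
Substitute $t=q^y/q^x$ and integrate against $q^x\pi$. We obtain $1-H_\vartheta=\vartheta(1-\vartheta)\int r^\vartheta\,\nu(dr)$ for a nonnegative measure $\nu$ that does not depend on $\vartheta$. By Cauchy–Schwarz,
$$\sqrt{(1-H_\theta)(1-H_{1-\theta})}\ge4\theta(1-\theta)(1-H_{1/2})=(1-a^2)(1-H_{1/2}).$$
The arithmetic–geometric mean inequality now shows that (3) is at least
$$2(1-b^2)(\cosh\lambda-1)+2(1-a^2)(1-H_{1/2})=2(1-a^2)(\cosh\lambda-H_{1/2})+2(a^2-b^2)(\cosh\lambda-1).$$
Multiplying by $\sqrt{q_1(x)q_1(y)}$ gives the right side of the lemma. ∎

### B.2 The Interpolation

By replacing $F$ with $F+\varepsilon$ and letting $\varepsilon\to0$ at the end, we may assume that $F$ is bounded away from zero.

**Step 1: the path.** Let $\mathcal L=L\otimes\mathrm{Id}+\mathrm{Id}\otimes L$ and $Z=\langle f,e^{T\mathcal L}f\rangle$. For $0\le s\le T/2$, put
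$$u=Z^{-1/2}e^{(T/2+s)\mathcal L}f,\qquad v=Z^{-1/2}e^{(T/2-s)\mathcal L}f,\qquad q=uv,\qquad\psi=\log(v/u).$$
Each $q$ is a probability density on $\Omega^2$. Since $e^{t\mathcal L}$ is a Markov kernel, $u$, $v$, and $q$ lie between positive constants independent of $s$ and $\eta$. Since $\mathcal L$ is bounded, they are continuously differentiable in $s$ in the supremum norm.

Define
$$D=\operatorname{Ent}(q),\qquad D_j=\operatorname{Ent}(q_j),\qquad M=D_1+D_2,\qquad I=D-M.$$
Take $a=\tanh2s$ and $b=\tanh s$ in (2), so that $\int q\varphi=aI+bM$. We show that
$$\Psi(s)=\int q\,(\psi-\varphi)$$
is almost nondecreasing.

**Step 2: the derivative.** Write $\omega=\psi-\varphi$ and $\mathcal E(f_1,f_2)=-\langle f_1,\mathcal Lf_2\rangle$. We have $\dot q=v\mathcal Lu-u\mathcal Lv$ and $\int q\dot\psi=2\mathcal E(u,v)$. Also $\int q\dot\varphi=\dot aI+\dot bM$, because $q$, $q_1$, and $q_2$ keep unit mass. Hence
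$$\dot\Psi+\dot aI+\dot bM=\mathcal E(\omega u,v)-\mathcal E(\omega v,u)+2\mathcal E(u,v).$$

Let $\mathbf J$ be the jump measure of $\mathcal L$. It is the sum of two parts, each moving one coordinate according to $J$ while the other is drawn from $\pi$. A tilde denotes the value after the jump, so that $\mathcal E(f_1,f_2)=\frac12\int(\tilde f_1-f_1)(\tilde f_2-f_2)\,d\mathbf J$. The right side above is then the integral against $\mathbf J$ of
$$\tfrac12(\tilde\omega-\omega)(u\tilde v-\tilde uv)+(\tilde u-u)(\tilde v-v).$$
Put $\xi=(\tilde\psi-\psi)/2$ and $\zeta=(\tilde\varphi-\varphi)/2$. Then $u\tilde v=\sqrt{q\tilde q}\,e^\xi$ and $\tilde uv=\sqrt{q\tilde q}\,e^{-\xi}$, so the integrand equals
$$q+\tilde q+2\sqrt{q\tilde q}\,\big[(\xi-\zeta)\sinh\xi-\cosh\xi\big]\ \ge\ q+\tilde q-2\sqrt{q\tilde q}\cosh\zeta,$$
by convexity of $\cosh$.

**Step 3: the two rates.** For jumps of the first coordinate, apply Lemma B.2. Then apply Lemma B.1 to each $\sqrt{q(\cdot,z)}$ and to $\sqrt{q_1}$. Since $\int\operatorname{Ent}(q(\cdot,z))\,\pi(dz)=D-D_2$, these jumps contribute at least
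$$(1-a^2)(D-D_2)+(a^2-b^2)D_1-O(\eta).$$
The second coordinate gives the same bound with the indices exchanged. As $2D-M=2I+M$, the sum is at least
$$2(1-a^2)I+(1-b^2)M-O(\eta)=\dot aI+\dot bM-O(\eta).$$
Therefore $\dot\Psi\ge-O(\eta)$, uniformly in $s$.

At $s=0$ we have $\psi=\varphi=0$, so $\Psi(0)=0$. At $s=T/2$ we have $a=\gamma_2$, $b=\gamma_1$, and $\psi=2\log f-\log Z-\log q$. Since $2\log f=(1+\gamma_2)\log F$, the density $q$ at this endpoint satisfies
$$\log Z\le(1+\gamma_2)\int q\log F-(1+\gamma_2)I-(1+\gamma_1)M+O(\eta).\tag{4}$$

**Step 4: the marginals.** Jensen's inequality gives
$$\int q\log F\le I+M+\log\mu.\tag{5}$$
Applied conditionally on the first coordinate, it gives $\int q\log F\le D-D_1+\int q_1\log r$. Applied to the first marginal, it gives $2\int q_1\log r\le D_1+\log\int r^2$. Thus $2\int q\log F\le2D-D_1+\log\int r^2$. Adding the corresponding bound for $c$ yields
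$$4\int q\log F\le4I+3M+4\log\mu+\log(\kappa_r\kappa_c).\tag{6}$$

Multiply (5) by $1+\gamma_2-4\beta\ge0$ and (6) by $\beta$, and substitute the sum into (4). The terms in $I$ and $M$ cancel, leaving
$$\log Z\le(1+\gamma_2)\log\mu+\beta\log(\kappa_r\kappa_c)+O(\eta).$$
By the spectral theorem, $e^{TL}\to P_T$ strongly as $\eta\to0$. Hence $Z\to\langle f,(P_T\otimes P_T)f\rangle$, which proves the theorem. ∎

## C Proofs for Section 3

We write $P=P_T$, and $\Pi$ for the projection onto constants. Expanding (H) at $1+\varepsilon f$, for bounded $f$ of mean zero, gives $\langle f,Pf\rangle\le\rho\|f\|_2^2$. Since $P=P_{T/2}^2$, we obtain the operator inequalities
$$0\preceq P\preceq\rho\,\mathrm{Id}+(1-\rho)\Pi.\tag{7}$$
For $B\sim\mathrm{Bin}(N,p)$, we use the elementary bounds
$$\mathbb E\frac1{B+1}\le\frac1{(N+1)p},\qquad\mathbb E\frac1{(B+1)^2}\le\mathbb E\frac2{(B+1)(B+2)}\le\frac2{(N+1)(N+2)p^2}.\tag{8}$$

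*Proof of Proposition 1.* Population CKA is the correlation of the two centered kernels on two independent samples. Conditioning each kernel on its latents preserves their covariance and does not increase their norms. The resulting functions have zero row and column means. By (7), $P\otimes P$ has norm at most $\rho^2$ on such functions. ∎

### C.1 Revealing a Random Part of the Sample

For a graph rule of degree $k$, let $F:\Omega^m\to[0,1]$ be the probability of the edge $(1,2)$ given the latents of that model. The private noises of the models are independent, so
$$\frac{\mathbb E|G_A\cap G_B|}{mk}=\frac1\alpha\langle F_A,P^{\otimes m}F_B\rangle.\tag{9}$$

Let $S$ contain each of $3,\dots,m$ independently with probability $\rho$, and put $n=m-1-|S|$. Then $n-1\sim\mathrm{Bin}(m-2,1-\rho)$. Let
$$F_S(x_1,x_2)=\mathbb E[F\mid X_1=x_1,\,X_2=x_2,\,X_S],$$
a random function on $\Omega^2$, with mean $\mu_S$, row means $r_S$, and column means $c_S$.

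**Lemma C.1 (Partial Revelation).** *(1) For every bounded positive semidefinite operator $Q$ on $L^2(\Omega^2)$,*
$$\langle F,(Q\otimes P^{\otimes(m-2)})F\rangle\le\mathbb E\langle F_S,QF_S\rangle.$$

*(2) For fixed $S$, we have $r_S\le k/n$, $\mathbb E\mu_S\le\alpha$, and $\mathbb Ec_S^2\le\kappa k^2/n^2$.*

*(3) If all out-degrees equal $k$, then over the randomness of $S$ and the latents, $c_S/\alpha$ has mean one and variance at most $\kappa-1+\frac1{(1-\rho)k}$. The same holds for $r_S/\alpha$ with $\kappa$ replaced by one.*

*Proof.* Tensor products preserve the order of positive semidefinite operators. The $(m-2)$th tensor power of the right side of (7) is the average over $S$ of the conditional expectations given $X_S$. This proves part 1.

For fixed $S$, the unrevealed samples are exchangeable, so
$$r_S=\mathbb E\Big[\frac1n\sum_{j\notin S\cup\{1\}}\mathbf 1\{(1,j)\in G\}\,\Big|\,X_1,X_S\Big],\qquad c_S=\mathbb E\Big[\frac1n\sum_{i\notin S\cup\{2\}}\mathbf 1\{(i,2)\in G\}\,\Big|\,X_2,X_S\Big].$$
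The first sum is at most $k$, and the second is at most $\Delta=\deg^{\rm in}_G(2)$. Moreover, $\mathbb E\mu_S=\mathbb P((1,2)\in G)\le\alpha$. Part 2 follows from Jensen's inequality.

For part 3, Jensen's inequality and exchangeability give, for fixed $S$,
$$\mathbb Ec_S^2\le\frac\alpha n+\frac{\mathbb E[\Delta(\Delta-1)]}{(m-1)(m-2)}\le\frac\alpha n+\kappa\alpha^2.$$
Average over $S$ using (8). The argument for $r_S$ uses the out-degree $k$ in place of $\Delta$. ∎

### C.2 Proof of Theorem 1

Fix $S$ and put $\delta=k/n$. Since $0\le F_S\le1$, we have $F_S\le F_S^{1/(1+\rho^2)}$. Theorem 4 gives
$$\langle F_S,(P\otimes P)F_S\rangle\le\mu_S^{1+\gamma_2-4\beta}\Big(\int r_S^2\int c_S^2\Big)^\beta\le\delta^{\gamma_1}\mu_S^{1-\beta}\Big(\int c_S^2\Big)^\beta.$$
The second step uses $\int r_S^2\le\delta\mu_S$, $\mu_S\le\delta$, and $\gamma_2\ge2\beta$. By Hölder's inequality and Lemma C.1(2), the expectation over $X_S$ is at most
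$$\delta^{\gamma_1}\alpha^{1-\beta}(\kappa\delta^2)^\beta=\alpha^{1+\gamma_2}\kappa^\beta\Big(\frac{m-1}n\Big)^{\gamma_1+2\beta}.$$

The exponent $\gamma_1+2\beta=2\gamma_2-\gamma_1$ is at most $2$ and at most $3\gamma_1\le3(1-\rho)$. By (8) and Jensen's inequality, the last factor therefore has mean at most
$$\Big(\frac{\sqrt2}{1-\rho}\Big)^{3(1-\rho)}\le e^{3\sqrt2/e}<5.$$
Lemma C.1(1) yields
$$\langle F,P^{\otimes m}F\rangle\le5\,\alpha^{1+\gamma_2}\kappa^\beta.\tag{10}$$
Part 1 follows from (9) and Cauchy–Schwarz for the form defined by $P^{\otimes m}$.

For part 2, orient each tree toward its input with the smallest tie-breaking label. This is a graph rule of degree one whose hub factor is at most $\kappa^{\mathcal T}$. A shared tree edge has either equal or opposite orientations in the two models. Exchanging the first two arguments of $F_B$ does not change the left side of (10). Thus, with $\alpha=1/(m-1)$,
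$$\mathbb Es_{\mathcal T}\le2m\cdot5\,\alpha^{1+\gamma_2}(\kappa_A^{\mathcal T}\kappa_B^{\mathcal T})^{\beta/2}.$$
Finally, $m\alpha\le3/2$. ∎

### C.3 Proof of Theorem 2 and Corollary 2

**The limiting model.** Fix $m$ and let $d\to\infty$. Let $U_i^a$ be the argument of $g$ in (1) for input $i$ of model $a$. Let $Z_{ij}^a$ be $\sqrt d$ times the cosine between the second blocks of inputs $i$ and $j$. By the central limit theorem and the law of large numbers, these variables converge jointly in law. In the limit, the pairs $(U_i^A,U_i^B)$ and $(Z_{ij}^A,Z_{ij}^B)$, $i<j$, are independent bivariate standard normal vectors, with correlations $\rho$ and $\rho^2$ respectively.

Within one model, the features have inner products
$$w_iw_j+\sqrt{(1-w_i^2)(1-w_j^2)}\;Z_{ij}/\sqrt d.\tag{11}$$
Call $i$ a hub if $g(U_i)=1$. The possible values of $w_iw_j$ are separated by at least $d^{-1/3}/8$, whereas the second term is $O_P(d^{-1/2})$. With probability tending to one, the pairs are therefore ordered first by their number of hubs and then by $Z_{ij}$.

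All scores and degrees are functions of this order, which takes finitely many values and has no ties in the limit. Their expectations converge, so it suffices to prove the bounds in the limit and then adjust the constants. Write $z_t=\Phi^{-1}(1-t)$.

**Overlap.** Put $t=\alpha/(4p)$. Consider the event that, in both models, input 2 is a hub and $Z_{12}>z_t$. Its probability is $\Gamma_\rho(p)\Gamma_{\rho^2}(t)$.

On this event, any input $l\ge3$ ranked before 2 by anchor 1 is a hub with $Z_{1l}>z_t$. In each model, the number of such hubs is independent of the event and has mean at most $k/4$. By Markov's inequality, both numbers are below $k$ with probability at least $1/2$. Hence
$$\mathbb Es_N\ge\frac{\Gamma_\rho(p)\,\Gamma_{\rho^2}(\alpha/(4p))}{2\alpha}.$$

For fixed $0<r<1$, as $t\to0$,
$$\Gamma_r(t)\sim t^{2/(1+r)}\big(4\pi\log(1/t)\big)^{-r/(1+r)}(1+r)^{3/2}(1-r)^{-1/2}$$
(Mossel et al., 2010, Section 4.2 and Appendix B). By continuity, $\Gamma_r(t)\ge c'_r\,t^{2/(1+r)}/\sqrt{\log(e/t)}$ on $(0,1]$ for some $c'_r>0$. This gives the stated bound on $\mathbb Es_N$.

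Each MST contains all nearest-neighbor edges, so $s_{\mathcal T}\ge s_N/2$ at $k=1$ (Shi et al., 2026, Proposition 2). This gives the bound on $\mathbb Es_{\mathcal T}$.

For Corollary 2, the upper bound is Theorem 1 with hub factors at most one. For the lower bound, take $p=1$ and $t=\alpha/8$, and apply the argument above to both anchors 1 and 2 in both models. Each of the four counts reaches $k$ with probability at most $1/8$.

**Hub factor of the neighbor sets.** If anchors 2 and 3 both list input 1, then each still ranks it among the first $k$ after the other anchor is removed as a candidate. Given the hub set, these two weaker events involve disjoint variables $Z_{ij}$ and are independent.

If input 1 is a hub, each event has probability at most $k/(B+1)$, where $B\sim\mathrm{Bin}(m-3,p)$ counts the hubs among $4,\dots,m$. Otherwise each has probability at most $k/(m-2)$, since a non-hub is a least likely choice among the $m-2$ candidates. By (8),
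$$\mathbb E\deg^{\rm in}(1)^2\le k+(m-1)(m-2)\Big[\frac{2k^2}{p(m-1)(m-2)}+\frac{k^2}{(m-2)^2}\Big]\le\frac{5k^2}p.$$
For $p=1$, each event has probability exactly $k/(m-2)$, and the same computation gives
$$\kappa\le\frac1k+\frac{m-1}{m-2}\le1+\frac2k.\tag{12}$$

**Hub factor of the tree.** First consider the MST on $n\ge3$ vertices with independent uniform weights in $[0,1]$. Let $\theta_n(t)$ be the probability that the endpoints of a given edge are not joined by other edges lighter than $t$. The expected weight of the tree is $W_n=\binom n2\int_0^1t\,\theta_n(t)\,dt$, and $W_n$ converges to $\sum_{j\ge1}j^{-3}$ (Frieze, 1985).

Suppose that the edges $12$ and $13$ both belong to the tree, and that $12$ is the heavier one, with weight $t$. Then no path of lighter edges joins 1 and 2 while avoiding 3. This last event is independent of the weight of $13$. Both edges thus belong to the tree with probability at most $2\int_0^1t\,\theta_{n-1}(t)\,dt$, and
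$$\mathbb E[\deg(1)(\deg(1)-1)]\le4W_{n-1}.$$
Consequently $\mathbb E\deg(1)^2\le C_0$ for an absolute constant $C_0$ and all $n$.

Now suppose that our limiting model has $n\ge1$ hubs. Kruskal's algorithm first builds a tree of the above kind on the hubs. It then attaches each other input to an independent uniform hub. Therefore
$$\mathbb E\Big[\sum_i\deg(i)^2\,\Big|\,n\Big]\le m+2nC_0+2m+\frac{2m^2}n.$$
For $n=0$, the expected sum is at most $C_0m$. Since $\mathbb E[\mathbf 1\{n\ge1\}/n]\le2/(mp)$ by (8), we obtain $\kappa^{\mathcal T}\le3+2C_0+4/p$.

**CKA.** The two latent blocks are independent. The joint law of the second blocks is invariant under simultaneous sign changes and permutations of coordinates. Each $\Sigma_{ab}$ is therefore block diagonal.

The block of $w$ is $O(d^{-2/3})$. The other block is $(3/4+o(1))\,\mathrm{Id}/d$ for $\Sigma_{AA}$ and $\Sigma_{BB}$, and $(3\rho/4+o(1))\,\mathrm{Id}/d$ for $\Sigma_{AB}$. In the squared Frobenius norms, the first block contributes $O(d^{-4/3})$ and the second contributes order $1/d$. Hence CKA tends to $\rho^2$. ∎

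### C.4 Proof of Theorem 3

Borell's inequality states that a function $f$ from Gaussian space to $[0,1]$ with mean $t$ satisfies $\langle f,P_sf\rangle\le\Gamma_{e^{-s}}(t)$ (Borell, 1985; see Mossel et al., 2010, for $[0,1]$-valued functions). Applied to $F_A$ and $F_B$ on $\Omega^m$, it proves part 1 by (9) and Cauchy–Schwarz.

For part 2, assume that $\kappa_B\le\kappa_A$, and put $R=P^{\otimes(m-2)}$. Assign the noise on sample 2 to model A and the noise on sample 1 to model B. Cauchy–Schwarz, Lemma C.1(1), and Borell's inequality in one variable give
$$\begin{aligned}
\langle F_A,P^{\otimes m}F_B\rangle^2
&\le\langle F_A,(\mathrm{Id}\otimes P_{2T}\otimes R)F_A\rangle\,\langle F_B,(P_{2T}\otimes\mathrm{Id}\otimes R)F_B\rangle\\
&\le\mathbb E\,\Gamma_{\rho^2}(r_S^A)\cdot\mathbb E\,\Gamma_{\rho^2}(c_S^B).
\end{aligned}\tag{13}$$

We need two properties of $\Gamma_r$. Let $U,V$ be standard normal with correlation $r\ge0$, and let $z=\Phi^{-1}(t)$. Then
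$$\Gamma_r'(t)=2\,\mathbb P(V\le z\mid U=z)=2\,\Phi\Big(z\sqrt{\tfrac{1-r}{1+r}}\Big).$$
This is increasing in $t$ and is at most $2\,\mathbb P(V\le z\mid U\le z)=2\Gamma_r(t)/t$. Hence $\Gamma_r(t)/t$ is nondecreasing and $\Gamma_r(t)/t^2$ is nonincreasing. It follows that
$$\Gamma_r(y\alpha)\le\max\{y,y^2\}\,\Gamma_r(\alpha)\qquad\text{for }0\le y\le1/\alpha.$$

If $y\ge0$ is random with mean one and variance at most $v$, then
$$\mathbb E\max\{y,y^2\}=1+\mathbb E(y-1)_++\mathbb E(y-1)_+^2\le(1+\sqrt v)^2.$$
By Lemma C.1(3), both factors in (13) are thus at most $(1+\sqrt v)^2\Gamma_{\rho^2}(\alpha)$. This proves part 2.

For part 3, use the limiting model of Section C.3. For $g\equiv1$, anchor 1 ranks the inputs $j$ by $Z_{1j}$, and (12) bounds the hub factor. For $g=\Phi$, the first term of (11) dominates, and anchor 1 ranks them by $U_j$. The score pairs are independent across $j$, with correlation $r=\rho^2$ in the first case and $r=\rho$ in the second.

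Put $\varepsilon=k^{-1/3}$. We may assume $\varepsilon<1/5$, since the bounds on overlap are otherwise trivial. With $t=(1-\varepsilon)\alpha$, both scores of input 2 exceed $z_t$ with probability $\Gamma_r(t)\ge(1-\varepsilon)^2\Gamma_r(\alpha)$. In each model, the number of other scores above $z_t$ is independent of this event, with mean at most $(1-\varepsilon)k$ and variance at most $k$. By Chebyshev's inequality, it reaches $k$ with probability at most $1/(\varepsilon^2k)=\varepsilon$. The limiting overlap is therefore at least
$$(1-2\varepsilon)(1-\varepsilon)^2\,\Gamma_r(\alpha)/\alpha\ge(1-4\varepsilon)\,\Gamma_r(\alpha)/\alpha,$$
and the claim follows for large $d$. ∎

## D Limitations and Open Problems

**Scope of the Data Model.** Condition (H) excludes views that share a nonconstant feature without any noise, and the bounds weaken as $\rho\to1$. We report no experiments and do not estimate $\rho$ for images and captions. Whether hubs account for the trends of pretrained models remains an empirical question.

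**Sharpness.** Between the two ends of the law, our bounds differ by a factor $O_\rho(\log(e/\alpha))$. The encoders and the latent dimension in Theorem 2 depend on $m$. Corollary 1 thus describes the ceiling at each evaluation size, and a fixed pair of models may collapse faster.

**Unequal Hub Factors.** Corollary 1 imposes a common bound on the two hub factors, and Theorem 3 settles the Gaussian case in which one of them is bounded. The exact exponent when they grow as two different positive powers of $m$ is open.
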